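\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\B{\mathbb B}
\def\C{\mathcal C}
\def\NN{\mathcal N}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The number of solutions under the Aubin property with respect to a set]
{The number of solutions of variational inequalities having the Aubin property with respect to a set}
\author{Claude}
\date{Autonomous unpublished manuscript}
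\maketitle

{\small\noindent{\bf Abstract.}
For a variational inequality over a polyhedron, the Aubin property of the solution mapping forces local uniqueness. We ask how many solutions are possible when the property holds only with respect to a convex set $\C$ with nonempty interior. The answer does not depend on the number of variables. Let $k$ be the dimension of the normal cone to $\C$ at the reference parameter. If the active constraints are linearly independent, the maximum is exactly $2^k$. If their number may exceed their rank by $s$, the maximum has exact order $s^{k-1}$ for each $k\ge1$. At a smooth boundary point of $\C$ there are at most two solutions, even over $C^2$-cone reducible sets. As applications, we obtain two one-sided uniqueness theorems.

\noindent{\bf Keywords.} Aubin property with respect to a set; Critical cone; Normal cone mapping; Number of solutions; Variational inequality.

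\noindent{\bf 2020 Mathematics Subject Classification.} 49J53, 90C31, 90C33.}

\section{Introduction}

This paper counts the solutions of a variational inequality whose solution mapping has the Aubin property with respect to a set $\C$. The constraint set is mostly a convex polyhedron
\begin{equation}\label{Theta}
\Theta:=\{x\in\R^n\mid\langle a_i,x\rangle\le b_i\ \ \forall i\in I\},
\end{equation}
with normal cone mapping $\NN_\Theta:=N(\cdot,\Theta)$, and the solution mapping is
\begin{equation}\label{S}
S(q):=\{x\in\R^n\mid q\in f(x)+\NN_\Theta(x)\},
\end{equation}
where $f:\R^n\to\R^n$ is continuously differentiable. The parameter $q$ ranges over a closed convex set $\C\subset\R^n$ with nonempty interior. For $\bar q\in\C$ and $\bar x\in S(\bar q)$, let $I(\bar x)$ be the active index set and put
\begin{equation}\label{ks}
k:=\dim N(\bar q,\C),\qquad s:=|I(\bar x)|-\rank\{a_i\mid i\in I(\bar x)\}.
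\end{equation}
Thus $k=0$ at interior points of $\C$, and $k=1$ at smooth boundary points. We call $s$ the \emph{defect}. It vanishes exactly when the active constraints are linearly independent.

The Aubin property with respect to a set appears in \cite[Definition~9.36]{RW}, and a coderivative criterion for it was found in \cite{MLYY}. Benko, Gfrerer and Outrata \cite{BGO} gave sufficient conditions for variational systems. Yao and Yang \cite{YY} gave a generalized critical face condition for affine variational inequalities. Thinh, Qin and Yao \cite{TQY} computed the coderivative of $\NN_\Theta$ with respect to a polyhedron and characterized the corresponding Aubin property of $\NN_\Theta$, with simpler formulas for linearly independent generators. They also remarked that the relative property is hard to obtain for $S$ at the boundary of a domain with nonempty interior. This suggests asking how strongly the property restricts $S$ at a boundary point where it does hold.

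For $k=0$ the answer is known. Dontchev and Rockafellar \cite{DR96} proved that $S$ is then locally single-valued; see \cite{MPS} for a global counterpart in linear complementarity. Ma and Sun \cite{MS} recently extended this theorem to $C^2$-cone reducible sets. At boundary points uniqueness fails, as $f(x)=-x$, $\Theta=\R_+$ and $\C=\R_-$ show. The criteria cited above do not estimate the number of solutions. The only earlier estimate that we know allows one isolated solution for each face, which gives $2^n$ for a linear complementarity problem \cite{Murty}.

We obtain bounds that are free of $n$. Near $(\bar q,\bar x)$, the restriction of $S$ to $\C$ consists of finitely many Lipschitz branches. Let $\mu(k,s)$ be the supremum of their number over all $n$ and all problems with the given $k$ and defect at most $s$. Our main results are the following.
\begin{itemize}
\item $\mu(k,0)=2^k$ for every $k$.
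\item $\mu(1,s)=2$ for every $s$. The bound $2$ also holds over $C^2$-cone reducible sets, such as the second-order and semidefinite cones.
\item For $k\ge2$ and $\rho:=2+(s+1)/(k-1)$,
$$(\rho/6)^{k-1}\le\mu(k,s)\le\lceil(e\rho)^{k-1}\rceil .$$
\item For $k=1$ there is only one branch under a second-order sufficient condition. The same is true under linear independence and local solvability.
\end{itemize}

\section{Preliminaries}

All norms are Euclidean, and $\B$ is the closed unit ball. For a closed convex set $\Omega$, we write $T(x,\Omega)$ and $N(x,\Omega)=\NN_\Omega(x)$ for its tangent and normal cones, and $\Pi_\Omega$ for the projection onto it. The \emph{critical cone} at $(x,v)\in\gph\NN_\Omega$ is $T(x,\Omega)\cap\{v\}^\perp$.

\begin{definition}[\cite{RW}, Definition~9.36]
The mapping $S$ has the \emph{Aubin property with respect to} $\C$ around $(\bar q,\bar x)$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar q$ and $V$ of $\bar x$ such that
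$$S(q')\cap V\subset S(q)+\kappa\|q'-q\|\B\qquad\forall q,q'\in\C\cap U.$$
For $\C=\R^n$ this is the ordinary Aubin property.
\end{definition}

\begin{definition}
We say that $S$ \emph{has $m$ branches} over $\C$ at $(\bar q,\bar x)$ if there are neighborhoods $U$ of $\bar q$ and $V$ of $\bar x$, and Lipschitz mappings $x_1,\dots,x_m:\C\cap U\to V$ with $x_i(\bar q)=\bar x$, such that
$$S(q)\cap V=\{x_1(q),\dots,x_m(q)\}\qquad\forall q\in\C\cap U,$$
and these $m$ points are distinct whenever $q\in U\cap\inte\C$.
\end{definition}

The number $m$ does not depend on $U$ and $V$. A mapping with $m$ branches clearly has the Aubin property with respect to $\C$.

\begin{definition}[\cite{BS}, Definition~3.135]
A closed convex set $\Theta$ is \emph{$C^2$-cone reducible} if near each $\bar x\in\Theta$ it coincides with $\Xi^{-1}(\mathcal K)$, where $\mathcal K$ is a pointed closed convex cone and $\Xi$ is a $C^2$ mapping with $\Xi(\bar x)=0$ and $\nabla\Xi(\bar x)$ surjective.
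\end{definition}

Every convex polyhedron is $C^2$-cone reducible. We rely on the following known results. The preprint \cite{MS} is needed only for nonpolyhedral $\Theta$.

\begin{theorem}[\cite{DR96} for polyhedra, \cite{MS} in general]\label{DR}
Let $\Theta$ be $C^2$-cone reducible. If the mapping \eqref{S} has the ordinary Aubin property around a point of its graph, then it has a single-valued Lipschitz localization around that point.
\end{theorem}

\begin{theorem}[\cite{BCS}, Theorem~7.2; \cite{BS}, Proposition~3.136]\label{proj}
Let $\Theta$ be $C^2$-cone reducible, and let $K$ be the critical cone at $(\bar x,\bar v)\in\gph\NN_\Theta$. Put $H:=\nabla^2\langle\bar\lambda,\Xi\rangle(\bar x)$, where $\nabla\Xi(\bar x)^\top\bar\lambda=\bar v$; for a polyhedron take $H=0$. Then $\Pi_\Theta$ is directionally differentiable at $\bar x+\bar v$. Its derivative in the direction $d$ minimizes over $K$ the function $\|h-d\|^2+\langle Hh,h\rangle$, which is strongly convex on $K$. Equivalently,
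$$h=\Pi_\Theta'(\bar x+\bar v;d)\iff d-h-Hh\in\NN_K(h).$$
\end{theorem}

\begin{proposition}\label{facts}
{\rm(i) \cite[Lemma~2E.4]{DR14}} Let $P$ be a convex polyhedron with critical cone $K$ at $(x,v)\in\gph\NN_P$. Then $\gph\NN_P-(x,v)$ and $\gph\NN_K$ coincide near the origin.

{\rm(ii) \cite[Theorem~3.3.7 and Lemma~7.3.10]{CPS}} If all principal minors of a matrix $B$ are positive, then the problem $0\le z\perp Bz+b\ge0$ has a unique solution for every $b$, and this solution is Lipschitz in $b$.
\end{proposition}

\section{Upper Bounds for the Number of Branches with respect to a Set}\label{upper}

In this section we make the following assumption.
\begin{itemize}
\item[(A)] $\Theta$ is $C^2$-cone reducible, $\C$ is closed and convex with nonempty interior, $\bar q\in\C$, and $S$ has the Aubin property with respect to $\C$ around $(\bar q,\bar x)\in\gph S$.
\end{itemize}
Let $\bar v:=\bar q-f(\bar x)$, and let $K$ and $H$ be as in Theorem~\ref{proj}. Put $A:=\nabla f(\bar x)+H$, $T:=T(\bar q,\C)$, and
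\begin{equation}\label{X}
X:=\{(h,w)\in\gph\NN_K\mid Ah+w\in\inte T\}.
\end{equation}
We first reduce our question to counting the connected components of $X$. The tools are Robinson's normal map \cite{Rob} and classical path lifting, as in \cite{John}.

\begin{proposition}\label{comp}
Under {\rm(A)}, the mapping $S$ has a finite number $m$ of branches over $\C$ at $(\bar q,\bar x)$. The set $X$ has exactly $m$ connected components, and $(h,w)\mapsto Ah+w$ maps each of them bijectively onto $\inte T$.
\end{proposition}

\begin{proof}
We may assume that $\bar q=0$. Put $\bar z:=\bar x+\bar v$ and
$$\Phi(z):=f(\Pi_\Theta(\bar z+z))+\bar z+z-\Pi_\Theta(\bar z+z).$$
The mapping $z\mapsto(\Phi(z),\Pi_\Theta(\bar z+z))$ is a locally Lipschitz bijection of $\R^n$ onto $\gph S$. Its inverse $(q,x)\mapsto x+q-f(x)-\bar z$ is also locally Lipschitz. Hence $\Phi^{-1}$ has the Aubin property with respect to $\C$ around $(0,0)$, with some constant $\kappa$. Over $\inte\C$ this is the ordinary Aubin property. By Theorem~\ref{DR}, there is $\gamma>0$ such that $\Phi$ has a $\kappa$-Lipschitz local inverse at each $z\in2\gamma\B$ with $\Phi(z)\in\inte\C$. Let $L$ be a Lipschitz constant of $\Phi$ on $2\gamma\B$. Choose $0<\delta<\gamma/(2\kappa)$ and put $W:=\inte(\C\cap\delta\B)$.

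Let $\|z_0\|<\gamma$ and $\Phi(z_0)\in W$. Using the local inverses, lift each segment of $W$ that starts at $\Phi(z_0)$ to a path that starts at $z_0$. A partial lift is $\kappa$-Lipschitz, so it stays in $2\gamma\B$ and extends to the whole segment. The endpoint of the lift depends continuously on the endpoint of the segment. We obtain a continuous mapping $\sigma:W\to2\gamma\B$ through $z_0$ with $\Phi\circ\sigma=\mathrm{id}$. Call it a \emph{sheet}. A sheet locally agrees with local inverses of $\Phi$. Since $W$ is convex, each sheet is $\kappa$-Lipschitz, and two different sheets differ at every point.

The set $\sigma(W)=\{z\in\Phi^{-1}(W)\mid\sigma(\Phi(z))=z\}$ is open and closed in $\Phi^{-1}(W)$. So for sheets $\sigma\ne\sigma'$, the segment from $\sigma(q)$ to $\sigma'(q)$ must leave $\Phi^{-1}(W)$. This gives
\begin{equation}\label{sep}
L\|\sigma(q)-\sigma'(q)\|\ge\operatorname{dist}(q,\R^n\setminus W)\qquad\forall q\in W.
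\end{equation}
In particular there are finitely many sheets. Extend them continuously to $\C\cap\delta\B$, and let $\sigma_1,\dots,\sigma_m$ be those vanishing at $0$. By the Aubin property, every small $z$ with $\Phi(z)\in\C$ is a limit of points of $\Phi^{-1}(W)$. It therefore lies on an extended sheet, which is one of the $\sigma_i$ if $z$ is small enough. Hence $S$ has the $m$ branches $x_i(q):=\Pi_\Theta(\bar z+\sigma_i(q))$.

We now pass to $\Phi_0:=\Phi'(0;\cdot)$. As $\Phi$ is locally Lipschitz, $\Phi(t\,\cdot)/t\to\Phi_0$ locally uniformly when $t\downarrow0$. Each compact subset of $\inte T$ lies in $W/t$ for all small $t$. By the Arzel\`a--Ascoli theorem, there are $t_\nu\downarrow0$ such that each $\sigma_i(t_\nu\,\cdot)/t_\nu$ converges locally uniformly on $\inte T$ to a continuous mapping $\tau_i$. We have $\Phi_0\circ\tau_i=\mathrm{id}$. By \eqref{sep}, the points $\tau_1(q),\dots,\tau_m(q)$ are distinct for every $q\in\inte T$.

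Conversely, let $\Phi_0(z)=q\in\inte T$. Then $q_\nu:=\Phi(t_\nu z)/t_\nu\to q$. There is $i$ with $t_\nu z=\sigma_i(t_\nu q_\nu)$ for infinitely many $\nu$, so $z=\tau_i(q)$. Thus $\Phi_0^{-1}(\inte T)$ is the disjoint union of the $m$ connected, relatively closed sets $\tau_i(\inte T)$. Finally, by Theorem~\ref{proj}, the mapping $(h,w)\mapsto h+Hh+w$ is a homeomorphism of $\gph\NN_K$ onto $\R^n$, and $\Phi_0(h+Hh+w)=Ah+w$. This proves the assertions about $X$.
\end{proof}

At a smooth boundary point of $\C$, we need nothing about $K$ except that it is a closed convex cone.

\begin{theorem}\label{two}
Let {\rm(A)} hold and $k=1$. Then $S$ has at most two branches over $\C$ at $(\bar q,\bar x)$.
\end{theorem}

\begin{proof}
Since $\inte\C\ne\emptyset$, the cone $N(\bar q,\C)$ is a ray. So $\inte T=\{q\mid\ell(q)>0\}$ for a linear functional $\ell$. Let $(h,w)\in X$. If $\ell(Ah)>0$, then $(h,\theta w)\in X$ for all $\theta\in[0,1]$. Otherwise $\ell(w)>0$, and $(\theta h,w)\in X$ for all $\theta\in[0,1]$. Hence every component of $X$ meets one of the two convex subsets
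$$\{(h,0)\mid h\in K,\ \ell(Ah)>0\},\qquad\{(0,w)\mid w\in K^\circ,\ \ell(w)>0\}$$
of $X$. The conclusion follows from Proposition~\ref{comp}.
\end{proof}

For larger $k$ we attach a pair of small index sets to each component of $X$. The count by random subsets at the end of the next proof is Tuza's inequality for weakly cross-intersecting set pairs \cite{Tuza}.

\begin{theorem}\label{bound}
Let {\rm(A)} hold with $\Theta$ given by \eqref{Theta}, and let $k\ge1$ and $s$ be given by \eqref{ks}. Then the number $m$ of branches satisfies
\begin{equation}\label{pbound}
m\le\left\lceil p^{1-k}(1-p)^{-s-1}\right\rceil\qquad\forall p\in(0,1/2].
\end{equation}
\end{theorem}

\begin{proof}
Write $\bar v$ as a combination of vectors $a_i$, $i\in I_0\subset I(\bar x)$, with positive coefficients. Put $J:=I(\bar x)\setminus I_0$ and $E:=\{a_i\mid i\in I_0\}^\perp$. Define $D:E\to\R^J$ by $(Dh)_i:=-\langle a_i,h\rangle$. Then $K=\{h\in E\mid Dh\ge0\}$ and
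\begin{equation}\label{rank}
\rank D=\rank\{a_i\mid i\in I(\bar x)\}-\rank\{a_i\mid i\in I_0\}\ge|J|-s.
\end{equation}
The set $X$ is the union, over $Q\subset J$, of the convex sets
$$X_Q:=\big\{(h,w)\in X\mid(Dh)_i=0\ \ \forall i\in Q,\ \ w\in E^\perp+\cone\{a_i\mid i\in Q\}\big\}.$$
Let $\pi$ be the orthogonal projection onto the $k$-dimensional span of $N(\bar q,\C)$. Whether a vector $q$ belongs to $\inte T$ depends only on $\pi q$.

Fix a component $Y$ of $X$ and a set $Q$ with $\emptyset\ne X_Q\subset Y$. Consider the points $(h,w)\in X_Q$ together with their representations $w=w_0+\sum_{i\in Q}\lambda_ia_i$, where $w_0\in E^\perp$ and $\lambda\ge0$. Choose one for which the disjoint sets
$$\alpha:=\supp Dh,\qquad\beta:=\supp\lambda$$
have the least total size. For $h'\in E$ with $\supp Dh'\subset\alpha$ and for $\lambda'\in\R^\beta$, we then have
\begin{equation}\label{min}
\pi\Big(Ah'+\sum_{i\in\beta}\lambda_i'a_i\Big)=0\ \Longrightarrow\ Dh'=0,\ \lambda'=0.
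\end{equation}
Indeed, otherwise we could move $(h,\lambda)$ in one of the directions $\pm(h',\lambda')$ until a positive coordinate of $(Dh,\lambda)$ first vanishes. This keeps the point in $X_Q$ and contradicts minimality.

By \eqref{rank}, the vectors in the range of $D$ that are supported in $\alpha$ form a space of dimension at least $|\alpha|-s$. Lift this space to a subspace of $E$ on which $D$ is injective, and apply \eqref{min} to its elements $h'$. This gives the first inequality in
\begin{equation}\label{sizes}
|\alpha|+|\beta|\le k+s,\qquad\text{and}\qquad|\beta|\le k-1\ \text{ if }\alpha\ne\emptyset.
\end{equation}
The second follows by applying \eqref{min} to $h'\in\R h$.

Put $\mathcal I_Y:=\{Q'\mid\beta\subset Q'\subset J\setminus\alpha\}$. For $Q'\in\mathcal I_Y$, the chosen point lies in $X_{Q'}$, so $\emptyset\ne X_{Q'}\subset Y$. Hence the families $\mathcal I_Y$ of different components are disjoint. In particular, $\alpha=\emptyset$ for at most one component, because then $J\in\mathcal I_Y$.

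Form a random subset of $J$ by including each index independently with probability $p$. It lies in $\mathcal I_Y$ with probability $p^{|\beta|}(1-p)^{|\alpha|}>0$. If $\alpha\ne\emptyset$, then \eqref{sizes} and $p\le1-p$ give
$$p^{|\beta|}(1-p)^{|\alpha|}\ge p^{|\beta|}(1-p)^{k+s-|\beta|}\ge p^{k-1}(1-p)^{s+1}.$$
By Proposition~\ref{comp} there are $m$ components. Summing over them yields $(m-1)p^{k-1}(1-p)^{s+1}<1$, which is \eqref{pbound}.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{bound}, the following assertions are true.

{\rm(i)} If the vectors $a_i$, $i\in I(\bar x)$, are linearly independent, then $m\le2^k$.

{\rm(ii)} If $k\ge2$ and $\rho:=2+(s+1)/(k-1)$, then $m\le\lceil(e\rho)^{k-1}\rceil$.
\end{corollary}

\begin{proof}
For (i) take $p=1/2$. For (ii) take $p=1/\rho$ and note that
$(1-p)^{-s-1}=\big(1+\frac{k-1}{k+s}\big)^{s+1}\le e^{k-1}$.
\end{proof}

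\begin{remark}
If $\bar q\in\inte\C$, then $k=0$, and the bound $m\le2^k$ is the theorem of Dontchev and Rockafellar. So under linear independence, each dimension of $N(\bar q,\C)$ at most doubles the possible number of solutions.
\end{remark}

\section{Sharpness of the Bounds}

We now construct problems that attain the order $s^{k-1}$. The building block is a variational inequality in $\R^3$ with $M$ strongly regular solutions, which a function $\psi$ singles out among all others.

\begin{proposition}\label{block}
For every integer $M\ge1$, there are a polytope $P\subset\R^3$ given by $3M+4$ inequalities, a point $\zeta\in\inte P$, an affine function $\varphi:\R^3\to\R$, an affine mapping $g:\R^3\to\R^3$, and pairs $(\hat y^i,\hat v^i)\in\gph\NN_P$, $i=1,\dots,M$, with the following properties.

{\rm(i)} $g_3\equiv1$, $g(\hat y^i)+\hat v^i=0$, and $\hat y^i_1=i$.

{\rm(ii)} If $K_i$ is the critical cone of $P$ at $(\hat y^i,\hat v^i)$, then $u_i:=(\nabla g+\NN_{K_i})^{-1}$ is single-valued and Lipschitz on $\R^3$.

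{\rm(iii)} The function $\psi(y,v):=\langle y-\zeta,v\rangle+\varphi(y)$ is nonnegative on
$$Z:=\{(y,v)\in\gph\NN_P\mid v_3\le-1\},$$
and its zeros in $Z$ are exactly the pairs $(\hat y^i,\hat v^i)$.
\end{proposition}

\begin{proof}
Put $\theta:=1/28$ and $c_i:=i(i+1)/2-\theta i$. For $i=1,\dots,M$, define
$$\omega_i(y):=i(y_1+2y_2)-c_i,\qquad\omega_i^\pm(y):=\omega_i(y)+\tfrac12(i-y_1\pm y_2).$$
Let $P$ be given by the $3M$ \emph{lower} inequalities $y_3\ge\omega_i(y)$ and $y_3\ge\omega_i^\pm(y)$, together with
$$y_1\ge3/4,\qquad-\theta\le y_2\le\theta,\qquad y_3\le R.$$
This set is bounded. The outer normals of the lower inequalities are
$$\hat v^i:=(i,2i,-1)\qquad\text{and}\qquad v^{i,\pm}:=(i-\tfrac12,2i\pm\tfrac12,-1).$$
We also put
\begin{gather*}
\hat y^i:=(i,0,i^2-c_i),\qquad g(y):=(-y_1+2y_2,\,-2y_1+2y_2,\,1),\\
\zeta:=(\Lambda,0,\zeta_3),\qquad\varphi(y):=(\Lambda-1+2\theta)y_1-y_3-\zeta_3.
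\end{gather*}
The constant $\Lambda>3M+1$ is fixed below in terms of $M$ only. After that we take $\zeta_3$, and then $R$, so large that $\zeta\in\inte P$ and $R>\hat y^i_3$ for all $i$. Assertion (i) is immediate.

For $j\ge2$ we have
\begin{equation}\label{diff}
\omega_j(y)-\omega_{j-1}(y)=y_1+2y_2-j+\theta.
\end{equation}
At $y=\hat y^i$, this difference is positive for $j\le i$ and less than $-1/2$ for $j>i$, while $\omega_j^\pm-\omega_j=(j-i)/2$. Hence $\hat y^i\in P$, and exactly the three lower inequalities with index $i$ are active there. It follows that
$$K_i=\{d\mid d_3=i(d_1+2d_2),\ d_1\ge|d_2|\}=\cone\{d^1,d^2\},$$
where $d^1:=(1,1,3i)$ and $d^2:=(1,-1,-i)$. In the coefficients of $d^1$ and $d^2$, the inclusion $\eta\in\nabla g\,d+\NN_{K_i}(d)$ is a linear complementarity problem with the matrix
$$\big(\langle d^a,\nabla g\,d^b\rangle\big)_{a,b=1,2}=\begin{pmatrix}1&-7\\1&1\end{pmatrix}.$$
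Its principal minors are positive, so (ii) follows from Proposition~\ref{facts}(ii).

To prove (iii), note that for $v_3=-1$,
\begin{equation}\label{psi}
\psi(y,v)=\Lambda(y_1-v_1)+\langle y,v\rangle-y_3-(1-2\theta)y_1.
\end{equation}
Let $y\in P$. We first evaluate $\psi$ at the normal of one active lower inequality.

\emph{Case 1: $y_3=\omega_i(y)$.} The inequalities $y_3\ge\omega_i^\pm(y)$ give $y_1-i\ge|y_2|$. Since $\langle y,\hat v^i\rangle=c_i$, formula \eqref{psi} becomes
$$\psi(y,\hat v^i)=(\Lambda-i-1+2\theta)(y_1-i)-2iy_2\ge(\Lambda-3M-1)(y_1-i).$$
Thus $\psi(y,\hat v^i)\ge0$, with equality exactly for $y=\hat y^i$.

\emph{Case 2: $y_3=\omega_i^\pm(y)$.} We claim that $i-1/4\le y_1\le i+\theta$. The upper estimate follows from $y_3\ge\omega_i(y)$. The lower estimate is a constraint of $P$ when $i=1$. For $i\ge2$ it follows from \eqref{diff}, because
$$0\le\omega_i^\pm(y)-\omega_{i-1}(y)\le\tfrac12(y_1-i)+\tfrac72\theta.$$
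So $y$ lies in a bounded set that depends only on $M$, and $y_1-v^{i,\pm}_1\ge1/4$. By \eqref{psi}, we can fix $\Lambda$ so large that $\psi(y,v^{i,\pm})>0$ whenever this case occurs.

Now let $(y,v)\in Z$, and write $v$ as a nonnegative combination of active normals. The lower normals have total weight at least $1$, since $v_3\le-1$. Thus $v=v'+v''$, where $v'$ is a convex combination of active lower normals and $v''\in N(y,P)$. We have
$$\psi(y,v)=\psi(y,v')+\langle y-\zeta,v''\rangle.$$
The last term is positive unless $v''=0$, because $\zeta\in\inte P$. As $\psi(y,\cdot)$ is affine, the two cases yield (iii).
\end{proof}

We couple $r$ blocks through one scale variable $t$. The equation for $t$ will force each block to stay near one of its $M$ distinguished solutions, and these choices can be made independently.

\begin{theorem}\label{lower}
Let $r,M\ge1$ be integers. In $\R^{3r+1}$ there are a linear mapping $f$ and polyhedral convex cones $\Theta$ and $\C$, with $\inte\C\ne\emptyset$, such that at $(\bar q,\bar x)=(0,0)$
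$$k=r+1,\qquad s=r(3M+1)-1,$$
and $S$ has $M^r$ branches over $\C$. In particular, $S$ has the Aubin property with respect to $\C$ around $(0,0)$.
\end{theorem}

\begin{proof}
We use the data of Proposition~\ref{block}. Write $x=(t,y^1,\dots,y^r)$ and $q=(q^0,q^1,\dots,q^r)$, where $y^j,q^j\in\R^3$. Put $\ell(q):=q^0+\sum_{j=1}^r\langle\zeta,q^j\rangle$ and
\begin{align*}
\Theta&:=\{x\mid t\ge0,\ y^j\in tP\ \ \forall j=1,\dots,r\},\\
\C&:=\{q\mid\ell(q)\ge0,\ q^j_3\le0\ \ \forall j=1,\dots,r\}.
\end{align*}
The cone $\C$ is given by $r+1$ independent inequalities, so it has interior points and $k=r+1$. The cone $\Theta$ is given by the $r(3M+4)$ homogenized inequalities of $P$, which already imply $t\ge0$. Since $\Theta$ is pointed, they have rank $3r+1$. This gives the value of $s$.

Define the linear mapping $f=(f^0,f^1,\dots,f^r)$ by requiring, for $t>0$,
$$f^j(x)=t\,g(y^j/t)\quad(j=1,\dots,r),\qquad\ell(f(x))=\varepsilon t-\sum_{j=1}^rt\,\varphi(y^j/t).$$
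Here $\varepsilon>0$ is chosen below, and the second equation determines $f^0$. For $t>0$, the elements of $N(x,\Theta)$ are the vectors $(-\sum_j\langle y^j,v^j\rangle,tv^1,\dots,tv^r)$ with $v^j\in N(y^j/t,P)$. Hence a point $x$ with $t>0$ lies in $S(q)$ if and only if there are $v^j\in N(y^j/t,P)$ such that
\begin{equation}\label{sys}
g(y^j/t)+v^j=q^j/t\quad(j=1,\dots,r),\qquad\varepsilon t=\ell(q)+t\sum_{j=1}^r\psi(y^j/t,v^j).
\end{equation}

We next describe one block near its distinguished solutions. For $\eta\in\R^3$, put
$$w_i(\eta):=\eta-\nabla g\,u_i(\eta),\qquad\psi_i(\eta):=\psi\big(\hat y^i+u_i(\eta),\hat v^i+w_i(\eta)\big).$$
Since $\langle u_i(\eta),w_i(\eta)\rangle=0$ and $\psi(\hat y^i,\hat v^i)=0$, the value $\psi_i(\eta)$ is a linear function of $(u_i(\eta),w_i(\eta))$. So $u_i$, $w_i$ and $\psi_i$ are Lipschitz and positively homogeneous. By Proposition~\ref{facts}(i), there is $\delta\in(0,1/2)$ such that, for every $i$ and all $(y,v)$ within distance $\delta$ of $(\hat y^i,\hat v^i)$,
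\begin{equation}\label{loc}
v\in N(y,P),\ \ g(y)+v=\eta\iff(y,v)=\big(\hat y^i+u_i(\eta),\hat v^i+w_i(\eta)\big).
\end{equation}
If $\eta\ne0$ is small and $\eta_3\le0$, this pair belongs to $Z$. It is not a distinguished pair, because $g(y)+v\ne0$, and so $\psi_i(\eta)>0$. By homogeneity and compactness, there is $c>0$ with
\begin{equation}\label{growth}
\psi_i(\eta)\ge c\|\eta\|\qquad\text{whenever }\eta_3\le0.
\end{equation}
The sublevel sets of $\psi$ in $Z$ are compact, since $P$ is bounded and $\zeta\in\inte P$. We can therefore fix $\varepsilon>0$ so small that
\begin{itemize}
\item[(a)] each pair in $Z$ with $\psi\le\varepsilon$ is within distance $\delta$ of some $(\hat y^i,\hat v^i)$;
\item[(b)] $\|(u_i(\eta),w_i(\eta))\|\le\delta$ for all $i$ whenever $\|\eta\|\le\varepsilon/c$.
\end{itemize}

For $\iota=(i_1,\dots,i_r)\in\{1,\dots,M\}^r$, define $x_\iota=(t_\iota,y_\iota^1,\dots,y_\iota^r)$ by
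$$t_\iota(q):=\frac1\varepsilon\Big(\ell(q)+\sum_{j=1}^r\psi_{i_j}(q^j)\Big),\qquad y^j_\iota(q):=t_\iota(q)\hat y^{i_j}+u_{i_j}(q^j).$$
These mappings are Lipschitz, and $x_\iota(0)=0\in S(0)$. We claim that for every $q\in\C$, the set $S(q)$ consists exactly of the points $x_\iota(q)$.

Let $q\in\C\setminus\{0\}$. By \eqref{growth}, we have $t_\iota(q)>0$ and $\|q^j\|/t_\iota(q)\le\varepsilon/c$ for $j=1,\dots,r$. Then (b) and \eqref{loc} show that $x_\iota(q)$ satisfies \eqref{sys}. These $M^r$ solutions are distinct, because the first coordinate of $y^j_\iota(q)/t_\iota(q)$ differs from $i_j$ by less than $1/2$.

Conversely, let $q\in\C$ and $x\in S(q)$. Suppose that $t>0$. The pairs $(y^j/t,v^j)$ in \eqref{sys} lie in $Z$, since $g_3\equiv1$ and $q_3^j\le0$. As $\ell(q)\ge0$ and $\psi\ge0$ on $Z$, each of them has $\psi\le\varepsilon$. Now (a), \eqref{loc} and \eqref{sys} give $x=x_\iota(q)$ for some $\iota$. Suppose finally that $t=0$. Then $x=0$ and $q\in\Theta^\circ$. Since $(1,\zeta,\dots,\zeta)\in\inte\Theta$, the inequality $\ell(q)\ge0$ forces $q=0$. This proves the claim and the theorem.
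\end{proof}

Together with Section~\ref{upper}, this gives our main result.

\begin{theorem}\label{main}
For all $k,s\ge0$,
$$\mu(0,s)=1,\qquad\mu(1,s)=2,\qquad\mu(k,0)=2^k.$$
If $k\ge2$ and $\rho:=2+(s+1)/(k-1)$, then
$$(\rho/6)^{k-1}\le\mu(k,s)\le\lceil(e\rho)^{k-1}\rceil.$$
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{DR}, Theorem~\ref{two} and Corollary~\ref{cor}. For $f(x)=-x$, $\Theta=\R^k_+$ and $q\in\C=\R^k_-$, we have $S(q)=\prod_{i=1}^k\{0,-q_i\}$. Hence $\mu(k,s)\ge2^k$. This proves the three equalities, and also the last lower bound when $\rho\le12$. For $\rho>12$, apply Theorem~\ref{lower} with $r=k-1$ and $M=\lfloor\rho/3\rfloor-1$. Then $M\ge\rho/6$, and the defect is at most $s$ because $3M+1\le\rho-2$.
\end{proof}

\begin{remark}
Theorem~\ref{main} determines $\mu(k,s)^{1/(k-1)}$ up to an absolute constant factor, uniformly in $k\ge2$ and $s$. We do not know the exact value of $\mu(k,s)$ for $k\ge2$ and $s\ge1$.
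\end{remark}

\section{Applications of the Bounds to the Uniqueness of Solutions}

\subsection{Uniqueness on one side of a smooth boundary}
The next theorem gives two conditions that exclude the second branch allowed by Theorem~\ref{two}. When $f=\nabla\phi$, condition (i) is the usual second-order sufficient condition for minimizing $\phi-\langle\bar q,\cdot\rangle$ over $\Theta$.

\begin{theorem}\label{unique}
Let {\rm(A)} hold and $k=1$. Assume one of the following conditions.

{\rm(i)} $\langle Ah,h\rangle>0$ for all $h\in K\setminus\{0\}$.

{\rm(ii)} $\Theta$ is given by \eqref{Theta}, the vectors $a_i$, $i\in I(\bar x)$, are linearly independent, and $\operatorname{dist}(\bar x,S(q))\to0$ as $q\to\bar q$ in $\R^n$.

Then the restriction of $S$ to $\C$ has a single-valued Lipschitz localization around $(\bar q,\bar x)$.
\end{theorem}

\begin{proof}
Suppose that the conclusion fails. Then $m=2$ by Theorem~\ref{two}. Write $\inte T=\{q\mid\ell(q)>0\}$.

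Assume (i). For $\lambda\in[0,1]$, put
$$F_\lambda(z):=\big((1-\lambda)A+\lambda\,\mathrm{id}\big)\Pi_K(z)+z-\Pi_K(z).$$
Taking the inner product with $\Pi_K(z)$ shows that $F_\lambda(z)=0$ only for $z=0$. These mappings are positively homogeneous and $F_1=\mathrm{id}$, so $F_0$ is proper and has Brouwer degree $1$. By Proposition~\ref{comp}, a point of $\inte T$ has exactly two preimages under $F_0$, and $F_0$ is injective near each of them. Each has index $\pm1$, so the degree is even. This is a contradiction.

Assume (ii). We use $J$, $E$ and $D$ from the proof of Theorem~\ref{bound}. Now $D$ is onto, so we can choose $h_i\in E$ such that $Dh_i$ is the $i$th unit vector. The points of $\gph\NN_K$ are uniquely written as
$$\Big(h_0+\sum_{i\in J}\max\{z_i,0\}h_i,\ \ w_0+\sum_{i\in J}\max\{-z_i,0\}a_i\Big),$$
with $h_0\in\ker D$, $w_0\in E^\perp$ and $z_i\in\R$. Adding linear coordinates for $h_0$ and $w_0$, we identify $\gph\NN_K$ with $\R^n$. Then $Ah+w$ becomes $\Gamma(z)=\sum_{i=1}^n\gamma_i(z_i)$, with each $\gamma_i:\R\to\R^n$ positively homogeneous, and $X=\{z\mid\ell(\Gamma(z))>0\}$.

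Every $z\in X$ has a coordinate with $\ell(\gamma_i(z_i))>0$. Shrinking the other coordinates joins $z$, within $X$, to an open coordinate half-axis contained in $X$. Two such half-axes with different indices are joined by a segment in $X$. Since $X$ has two components, it must contain both halves of one axis, say the first, and no other half-axis. Thus $c_\pm:=\gamma_1(\pm1)\in\inte T$, and the components are $X_\pm:=\{z\in X\mid\pm z_1>0\}$. By Proposition~\ref{comp}, $\Gamma$ maps each of them bijectively onto $\inte T$.

Let $e_1$ be the first unit vector. If $\Gamma(z)=0$ and $\pm z_1\ge0$, then $\Gamma(z\pm e_1)=\Gamma(\pm e_1)$, and injectivity on $X_\pm$ gives $z=0$. Hence $\|\Gamma(z)\|\ge c\|z\|$ for some $c>0$ and all $z$.

We next show that $\Gamma$ omits the value $-c_+$. Suppose that $\Gamma(z)=-c_+$. If $z_1\ge0$, then $z+e_1$ is a nonzero root of $\Gamma$, which is impossible. So $z=(-b,z')$ with $b>0$. By surjectivity on $X_+$, there is $(a,z'')$ with $a>0$ and $\Gamma(a,z'')=c_-$. For every $\lambda>0$ we get
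$$\Gamma(-\lambda,z'')=(\lambda+1)c_--ac_+=\Gamma(-\lambda-1-ab,\,az').$$
For large $\lambda$ this value lies in $\inte T$, which contradicts injectivity on $X_-$.

Finally, let $q_t:=\bar q-tc_+$. By (ii), there are $x_t\in S(q_t)$ with $x_t\to\bar x$ as $t\downarrow0$. By Proposition~\ref{facts}(i), the pair $(x_t-\bar x,\,q_t-f(x_t)-\bar v)$ lies in $\gph\NN_K$ for small $t$. Its coordinate vector $z^t$ satisfies $\Gamma(z^t)=-tc_++o(\|z^t\|)$. Therefore $z^t/t$ is bounded, and any cluster point solves $\Gamma(z)=-c_+$. This contradiction completes the proof.
\end{proof}

\subsection{Examples}
The first example shows that Theorem~\ref{unique} applies where the ordinary Aubin property fails, and that it does not extend to $k=2$.

\begin{example}[One branch over a half-plane, three over a sector]
Let $\Theta=\R^2_+$, $f(x)=(x_1+2x_2,\,2x_1+x_2)$ and $(\bar q,\bar x)=(0,0)$. Conditions (i) and (ii) of Theorem~\ref{unique} both hold. Over $\C=\{q\mid q_1+q_2\le0\}$, the only solution is $(\max\{q_1,0\},\max\{q_2,0\})$. Over $\C=\cone\{(1,2),(2,1)\}$ there are three branches, namely $(q_1,0)$, $(0,q_2)$ and $f^{-1}(q)$.
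\end{example}

The second example shows that the assumption $\inte\C\ne\emptyset$ cannot be removed from Theorem~\ref{two}, even when the solution sets are finite.

\begin{example}[Many solutions over a hyperplane]
Let $P\subset\R^2$ be a regular $M$-gon, $M\ge4$, centered at $0$, with inradius $1$ and circumradius $R$. Fix $a\in(1,R^2)$ and put
$$\Theta:=\{(t,ty)\mid t\ge0,\ y\in P\},\quad f(x):=(ax_1,-x_2,-x_3),\quad\C:=\{0\}\times\R^2.$$
Then $k=1$. The graph of $S$ over $\C$ consists of the pairs $q=(0,t(v-y))$, $x=(t,ty)$, where $t\ge0$ and $(y,v)$ lies on the closed polygonal curve
$$\{(y,v)\in\gph\NN_P\mid\langle y,v\rangle=a\}.$$
Traverse its $2M$ sides so that $y$ moves counterclockwise. While $y$ runs along an edge with outer unit normal $\nu$, we have $v=a\nu$ and $\langle v-y,\nu\rangle=a-1>0$. While $y$ rests at a vertex, $v$ moves counterclockwise along a line orthogonal to $y$, and $\langle v-y,y\rangle=a-R^2<0$. In both cases $v-y$ turns strictly clockwise, through less than $\pi$. By rotational symmetry, two consecutive sides turn it through an angle congruent to $2\pi/M$ modulo $2\pi$. This angle must be $2\pi/M-2\pi$, so the total winding number is $1-M$.

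The graph is therefore a connected $(M-1)$-fold covering of $\C\setminus\{0\}$, completed by the origin, and its projection to $\C$ is linear and injective on each of $2M$ sectors. Lifting segments shows that $S$ has the Aubin property with respect to $\C$ around $(0,0)$. Yet $S(q)$ has $M-1$ elements for every $q\in\C\setminus\{0\}$, and $S$ has no continuous selection on any neighborhood of $0$ in $\C$.
\end{example}

\end{document}
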